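# The Exact Worst-Case Bias of the Soft Medoid

Claude

*Autonomous unpublished manuscript*

## Abstract

The Soft Medoid is a differentiable aggregation function that protects graph neural networks against adversarial edges. Its known guarantee is a breakdown point of 1/2. This says that the bias is finite, but it gives no size and does not distinguish between temperatures. We determine how far an adversary can move the Soft Medoid from the convex hull of the clean inputs. Our formula covers every sample size, every number of outliers and every temperature. It is an upper bound in all dimensions, and it is exact once the dimension is at least the number of clean inputs. There is a unique optimal temperature, which we give in closed form. With a fraction $\epsilon$ of outliers, it reduces the worst-case bias to exactly $\epsilon$ times that of the hard Medoid, and no other weighting of the inputs by their distance sums does better. We extend the result to weighted aggregation. For the hard Medoid we also find the sharp enclosing-ball constant, which improves the known one by a factor of more than two.

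## 1 Introduction

A graph neural network (GNN) updates each node by aggregating the messages of its neighbors. An adversary who inserts edges controls some of these messages, and one controlled message can move a mean anywhere. Geisler, Zügner and Günnemann [1] therefore replaced the mean by the Soft Medoid. Their main theorem states that its breakdown point is $\lfloor (n+1)/2\rfloor/n$ at every finite temperature.

No translation equivariant estimator has a larger breakdown point [5]. However, a prediction flips after a finite displacement, so a defense needs a bound on the size of the bias. Geisler et al. explicitly leave the derivation of this bound open. They also observe that robustness peaks at an intermediate temperature, which the breakdown point cannot explain. The closest quantitative result that we know, due to Cambus et al. [3], concerns the hard Medoid.

We solve the worst-case problem exactly (Theorem 1) and recover the theorem of [1] as a consequence. We then find the optimal temperature (Theorem 2), treat the weighted aggregation used in GNNs (Theorem 3), and improve the bound of [3] (Proposition 1).

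## 2 Robust aggregation and its bias

An aggregation receives $n=h+m$ points $z_1,\dots,z_n\in\mathbb R^d$. They consist of $h$ clean points $x_1,\dots,x_h$ and $m$ perturbed points $y_1,\dots,y_m$. The adversary knows the clean points and chooses the perturbed ones freely. At temperature $T>0$, the Soft Medoid is

$$
t_T=\frac{\sum_i e^{-S(z_i)/T}z_i}{\sum_i e^{-S(z_i)/T}},\qquad S(z)=\sum_{j=1}^n\|z-z_j\|. \tag{1}
$$

A *Medoid* is an input that minimizes $S$. We write $t_0$ for the limit of (1) as $T\to0$, which is the average of all Medoids.

Let $\mathcal H$ be the convex hull of the clean points, and let $\delta$ be an upper bound on their diameter. Without an attack, the output lies in $\mathcal H$. We therefore measure the *bias* by $\operatorname{dist}(t_T,\mathcal H)$, as in relaxed Byzantine consensus [6]. Corollary 1 relates this to the distance between the clean and the attacked estimate.

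Throughout, we write

$$
g=h-m,\qquad \rho^2=\frac{h-1}{2h},\qquad G(p)=(h-1)\delta-g\sqrt{p^2+\rho^2\delta^2}. \tag{2}
$$

To interpret $G$, let the clean points form a regular simplex of side $\delta$, whose circumradius is $\rho\delta$. Put all perturbed points at height $p$ above its center. Then $G(p)$ is the distance sum of a clean point minus that of a perturbed point.

## 3 Robustness analysis

For $1\le m<h$, define

$$
B(T)=\max_{p\ge0}\frac{mp}{m+h\,e^{-G(p)/T}}\quad(T>0),\qquad
B(0)=\delta\sqrt{\frac{(h-1)^2}{(h-m)^2}-\frac{h-1}{2h}}. \tag{3}
$$

The maximization is over one variable and is log-concave. For $\delta>0$, the value $B(0)$ is the positive zero of $G$.

**Theorem 1.** *Let $T\in[0,\infty)$.*

*(a) Let $1\le m<h$. In every dimension, for all clean points of diameter at most $\delta$ and all perturbed points,*

$$\operatorname{dist}(t_T,\mathcal H)\le B(T).$$

*(b) If $d\ge h$, the supremum of the left side over these inputs equals $B(T)$, and it is attained for $T>0$. For any $d$ and $T>0$, the supremum is at least $e^{-(\lceil h/d\rceil-1)\delta/T}B(T)$.*

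*(c) If $m\ge h\ge1$, the bias is unbounded for every choice of clean points.*

The regime $d\ge h$ occurs in practice: the models in [1] aggregate at most 64 neighbors and have 64 hidden units.

The proof rests on a geometric inequality with an entropy term. For $y\in\mathbb R^d$, put

$$
r_i=\|y-x_i\|,\qquad D_i=\sum_{j=1}^h\|x_i-x_j\|,\qquad \Delta_i(y)=D_i+mr_i-\sum_{j=1}^h r_j. \tag{4}
$$

If all perturbed points equal $y$, then $\Delta_i(y)=S(x_i)-S(y)$.

**Lemma 1.** *Let $1\le m<h$ and $p=\operatorname{dist}(y,\mathcal H)>0$. There are weights $w_i>0$ with $\sum_{i=1}^h w_i=1$ such that*

$$
\sum_{i=1}^h w_i\Delta_i(y)+hp\sum_{i=1}^h w_i\log(hw_i)\le G(p).
$$

*Proof sketch for Theorem 1(a).* If the output leaves $\mathcal H$, its bias can be bounded in terms of a single perturbed point $y$. This bound only grows when $y$ is moved outward until $hp\ge T$. Lemma 1 and Jensen's inequality then give $\sum_i e^{-\Delta_i(y)/T}\ge he^{-G(p)/T}$. Thus the clean points keep at least as much softmax weight as they do in the regular simplex. Appendix A contains the complete proofs of all statements.

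**Corollary 1.** *Let $X$ consist of $n\ge2$ points with diameter at most $\delta$, and let $\tilde X$ arise by replacing $m$ of them, where $1\le m<n/2$. Then*

$$\|t_T(\tilde X)-t_T(X)\|\le\delta+B(T).$$

*For $d\ge h$, the supremum of the left side over $X$ and $\tilde X$ is at least $B(T)$. The breakdown point of $t_T$ is $\lfloor(n+1)/2\rfloor/n$. Moreover, for $T>0$ and the Lambert function $W$,*

$$
0\ \le\ \frac Tg\,W\!\Big(\frac mh\,e^{(h-1)\delta/T-1}\Big)-B(T)\ \le\ \frac{\delta}{\sqrt2}. \tag{5}
$$

Even when all original points coincide, the worst-case bias is $\frac TgW(\frac m{eh})$, which is positive for $T>0$. The strongest attack lies at a finite distance, so sending the outliers to infinity does not reveal it. In particular, the temperature-free bound $(n+1)\max_i\|x_i\|$ that appears in the proof of Lemma 1 of [1] does not hold for the Soft Medoid with $T>0$. Their breakdown theorem is correct, and our proof does not use it.

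## 4 Instantiating the bound for graph neural networks

In a GNN, message $z_i$ has a weight $a_i>0$. The Weighted Soft Medoid of [1] is $\sum_i a_i$ times

$$
t_{a,T}=\frac{\sum_i a_ie^{-S_a(z_i)/T}z_i}{\sum_i a_ie^{-S_a(z_i)/T}},\qquad S_a(z)=\sum_j a_j\|z-z_j\|.
$$

After rescaling $T$, we may assume $\sum_i a_i=1$.

**Theorem 3** below is the weighted counterpart of Theorem 1 and of the following result, which identifies the best temperature for equal weights. Call an aggregation *score-based* if it returns a convex combination of its inputs in which inputs with equal $S$ get equal weight. This class contains the softmax, the sparsemax and any kernel applied to $S$, even with a data-dependent temperature.

**Theorem 2.** *Let $1\le m<h$, $\delta>0$ and*

$$T^*=\frac{2h(h-1)-(h-m)^2}{2n}\,\delta.$$

*Then $B$ is nonincreasing on $[0,T^*]$ and nondecreasing on $[T^*,\infty)$. Its unique minimizer is $T^*$, and*

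$$B(T^*)=\frac mn\,B(0).$$

*If $d\ge h$, every score-based aggregation has worst-case bias at least $B(T^*)$.*

**Theorem 3.** *Let $T,\delta>0$, and let the perturbed points have total weight $\epsilon\in(0,1/2)$. Then*

$$
\operatorname{dist}(t_{a,T},\mathcal H)\le B_\infty(T):=\max_{p\ge0}\frac{\epsilon p}{\epsilon+(1-\epsilon)e^{-G_\infty(p)/T}},
$$

*where $G_\infty(p)=(1-\epsilon)\delta-(1-2\epsilon)\sqrt{p^2+\delta^2/2}$. In each dimension $d$, some weighted input has bias at least $e^{-\delta/(dT)}B_\infty(T)$. Hence $B_\infty$ is the best bound that is independent of the dimension and the number of inputs. It is minimized at $T=(\frac12-\epsilon^2)\delta$, where it equals*

$$\frac{\epsilon\,\delta\sqrt{1/2-\epsilon^2}}{1-2\epsilon}.$$

*The choice $T=\delta/2$, which does not depend on $\epsilon$, guarantees this value up to the factor $1/(1-2\epsilon^2)<2$.*

This gives a deterministic certificate for an output aggregation. Suppose that in every clean message, one fixed class has a logit exceeding all others by more than $\sqrt2\,B_\infty(T)$. Then $t_{a,T}$ predicts that class, because a difference of two coordinates is linear and $\sqrt2$-Lipschitz.

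## 5 Evaluation of the bounds

### 5.1 The temperature hyperparameter

For $m=1$ we have $B(0)=\delta\sqrt{(h+1)/(2h)}>\delta/\sqrt2$. In high dimension, one adversarial edge can therefore pull the hard Medoid a constant multiple of $\delta$ away from the clean hull, however large the neighborhood is. By Theorem 2, the optimal temperature divides this bias by $n$. On the other hand, (5) shows that the bias grows linearly as $T\to\infty$.

Softening thus improves worst-case robustness in addition to providing gradients. This is consistent with the intermediate optimum observed in [1], although we make no claim about its numerical location in a trained network.

### 5.2 Comparison with the known Medoid bound

Cambus et al. [3, Theorem 6.5] show that a Medoid lies within distance $\frac{3n-2m}{n-2m}R$ of the center of the smallest ball enclosing the clean points, where $R$ is its radius.

**Proposition 1.** *Let $1\le m<h$, and let the clean points lie in a ball of radius $R$. Every Medoid lies within distance $CR$ of its center, where*

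$$C=\frac{\sqrt{2h(h-1)}}{n-2m}.$$

*For $d\ge h$, this constant is optimal. If the ball is required to be the smallest enclosing ball, the optimal constant for $d\ge h$ lies in $[\sqrt{C^2-1},\,C]$.*

Since $3n-2m>3h$, the improvement exceeds a factor of $3/\sqrt2$ for all $n$ and $m$. The table evaluates the formulas for $n=64$.

| $m$ | Constant of [3] | $C$ | $B(0)/\delta$ | $B(T^*)/\delta$ | $T^*/\delta$ |
|---|---|---|---|---|---|
| 1 | 3.06 | 1.43 | 0.713 | 0.011 | 31.000 |
| 8 | 3.67 | 1.64 | 0.907 | 0.113 | 30.125 |
| 16 | 5.00 | 2.10 | 1.291 | 0.323 | 27.250 |
| 24 | 9.00 | 3.49 | 2.335 | 0.876 | 22.375 |

## 6 Related work

The finite-sample breakdown point is due to Donoho and Huber [4]. Lopuhaä and Rousseeuw [5] computed it for the geometric median, and Minsker [7] gave an enclosing-ball bound for that estimator. The Soft Median [2] is a cheaper successor of the Soft Medoid. In Byzantine learning, [3] bounds the error of the Medoid and other rules, and [8] bounds that of Krum and MultiKrum. Other weightings by distance sums are discussed in [9]. We know of no earlier exact bias formula for the Soft Medoid.

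Several of our ingredients have precedents. That a point mass is the worst attack is argued informally in [1]; Lemma 2 is a rigorous form of this idea for our purpose. Identity (7) underlies the usual proof of Jung's theorem [10]. Reciprocal-distance weights are familiar from Weiszfeld's algorithm [11]. Our use of Jensen's inequality is the easy direction of the Gibbs variational principle, and Proposition 1 uses the sphere of Apollonius.

## 7 Conclusion

We have replaced the finiteness guarantee for the Soft Medoid by its exact worst-case bias, and shown that it is optimal among score-based aggregations at an explicit temperature. We do not claim optimality among all aggregations. The exact value for $d<h$ remains open, as do sharp bounds across several layers.

## Broader Impact

Explicit bounds let practitioners check what a robust layer guarantees. Ours concern one aggregation and require bounds on the clean diameter and the adversarial weight, so they do not by themselves certify a whole network. The extremal configurations could also inform attacks.

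## A Proofs

### A.1 Preliminaries

Indices $i,j$ now range over the clean points. We write $d_{ij}=\|x_i-x_j\|$ and $\operatorname{avg}f_i=\frac1h\sum_i f_i$.

If $y$ is any one of the perturbed points, the triangle inequality gives

$$
S(x_i)-S(y)=D_i-\sum_jr_j+\sum_{k=1}^m\big(\|x_i-y_k\|-\|y-y_k\|\big)\le\Delta_i(y). \tag{6}
$$

For a probability vector $w$ and any point $v$, expanding the squares gives

$$
\sum_{i,j}w_iw_jd_{ij}^2=2\sum_iw_i\|x_i-v\|^2-2\Big\|\sum_iw_ix_i-v\Big\|^2. \tag{7}
$$

Let $\Pi$ be the projection onto $\mathcal H$, and let $p=\|y-\Pi y\|$. Since $\langle x_i-\Pi y,\,y-\Pi y\rangle\le0$, we have $r_i^2\ge p^2+\|x_i-\Pi y\|^2$. The triangle inequality, first in $\mathbb R^2$ and then in $\mathbb R^d$, yields

$$
r_i\ge p,\qquad r_i+r_j\ge\sqrt{4p^2+d_{ij}^2}. \tag{8}
$$

For $T>0$, define

$$
Z(y)=\sum_ie^{-\Delta_i(y)/T},\qquad F(y)=\frac{m\operatorname{dist}(y,\mathcal H)}{m+Z(y)}.
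$$

**Lemma 2.** *Let $T>0$ and $b=\operatorname{dist}(t_T,\mathcal H)>0$. There is a point $y\in\mathbb R^d$ with $\operatorname{dist}(y,\mathcal H)\ge T/h$ and $b\le F(y)$.*

*Proof.* Define the affine function $\zeta(z)=\langle z-\Pi t_T,\,t_T-\Pi t_T\rangle/b$. It is 1-Lipschitz and nonpositive on $\mathcal H$, so $\zeta\le\operatorname{dist}(\cdot,\mathcal H)$. Since $\zeta(t_T)=b$, definition (1) gives

$$
\sum_{k=1}^me^{-S(y_k)/T}\big(\zeta(y_k)-b\big)=\sum_ie^{-S(x_i)/T}\big(b-\zeta(x_i)\big)\ge b\sum_ie^{-S(x_i)/T}.
$$

Let $y$ be a perturbed point with the largest term on the left. Divide by $e^{-S(y)/T}$ and use (6) to get $m(\zeta(y)-b)\ge bZ(y)$. Hence $p=\operatorname{dist}(y,\mathcal H)>0$ and $b\le F(y)$.

If $p<T/h$, put $\tau=T/h-p$ and $y'=y+\tau(y-\Pi y)/p$. Then $\Pi y'=\Pi y$, so $y'$ is at distance $T/h$ from $\mathcal H$. Each $r_j$ increases by an amount in $[0,\tau]$, because $\langle y-x_j,\,y-\Pi y\rangle>0$. Therefore $\Delta_i(y')\ge\Delta_i(y)-h\tau$. With $u=hp/T<1$, this gives $Z(y')\le e^{1-u}Z(y)$, and so

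$$F(y')\ge \frac{e^{u-1}}{u}F(y)\ge F(y).\qquad\square$$

### A.2 Proof of Lemma 1

If $\delta=0$, then $\Delta_i=-gp=G(p)$ and uniform weights suffice. Otherwise, rescale so that $\delta=1$. Put

$$A=\operatorname{avg}r_i,\qquad q=\sqrt{p^2+\rho^2},\qquad q_0=\sqrt{p^2+1/4}.$$

Then $G(p)=h-1-gq$ and $q\ge q_0\ge1/2$.

Uniform weights make the left side of the lemma equal to $\operatorname{avg}D_i-gA$. This is at most $G(p)$ if $A\ge q$. If $h=2$, then $g=1$, and (8) bounds it by $d_{12}-\sqrt{p^2+d_{12}^2/4}$. This expression increases with $d_{12}$, so it is at most $1-q=G(p)$.

From now on, assume $h\ge3$ and $A<q$.

**Step 1: shifted distances.** Set

$$\kappa=\max\Big\{q_0,\frac1{2q_0}\Big\},\qquad c=\kappa-q_0\in[0,1/2],\qquad \ell_i=r_i+c.$$

For $p\ge1/2$ we have $\kappa=q_0$ and $c=0$. For $p<1/2$ we have $\kappa=1/(2q_0)$ and $c=(1/4-p^2)/q_0$. We need four inequalities.

(i) $\ell_i\ge1/2$. This is immediate for $p\ge1/2$. For $p<1/2$, the bound $q_0\le p+1/2$ gives $c\ge1/2-p$.

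(ii) $\ell_i+\ell_j\ge\kappa(1+d_{ij})$. The function $s\mapsto\sqrt{4p^2+s^2}+2c-\kappa(1+s)$ vanishes at $s=1$. On $[0,1]$ its derivative is at most $1/(2q_0)-\kappa\le0$, so it is nonnegative there. Now apply (8).

(iii) $\kappa(q+A)\ge A+c$. Since $q\ge c$ and $A<q$, we have $\frac{q+A}{A+c}\ge\frac{2q}{q+c}$. Since $2q_0\ge1$ and $2\kappa\ge1$,

$$2\kappa q=2\kappa q_0+2\kappa(q-q_0)\ge\kappa+q-q_0=q+c.$$

(iv) $\kappa(q-c)\ge p$. For $p\ge1/2$, we have $\kappa(q-c)\ge p^2+1/4\ge p$. For $p<1/2$, Cauchy–Schwarz gives $qq_0\ge p^2+\rho/2$, and so

$$
\kappa(q-c)-p=\frac{qq_0-1/4+p^2}{2p^2+1/2}-p\ \ge\ \frac{\rho/2-1/4-\frac p2(1-2p)^2}{2p^2+1/2}.
$$

The maximum of $\frac p2(1-2p)^2$ on $[0,1/2]$ is $1/27$, attained at $p=1/6$. As $h\ge3$, we have $\rho\ge1/\sqrt3$, and hence $\rho/2-1/4>0.038>1/27$.

**Step 2: the weights.** Let $L=A+c$ be the arithmetic mean of the $\ell_i$, and let $H$ be their harmonic mean. Then $H\le L<q+c$. Define

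$$
\psi_i=\frac H{\ell_i},\qquad w_i=\frac{\psi_i}h,\qquad Q=\operatorname{avg}(\psi_i-1)^2,\qquad J=\frac LH-1.
$$

We have $\operatorname{avg}\psi_i=1$ and $\operatorname{avg}(1/\psi_i)=1+J$. Substituting $r_i=\ell_i-c$ gives

$$\sum_iw_ir_i=H-c,\qquad \sum_iw_ir_i^2=H(A-c)+c^2.$$

Put $E=\sum_iw_i(h-1-D_i)$. Then (4) yields

$$
G(p)-\sum_iw_i\Delta_i=E+m(q+c-H)-h(q-A). \tag{9}
$$

**Step 3: a lower bound on $E$.** Note that $w_i+w_j=\frac hHw_iw_j(\ell_i+\ell_j)$. Using (ii) and $d_{ij}\le1$, with sums over ordered pairs,

$$
E=\frac12\sum_{i\ne j}(w_i+w_j)(1-d_{ij})\ge\frac{\kappa h}{2H}\sum_{i\ne j}w_iw_j(1-d_{ij}^2).
$$

Here $\sum_{i\ne j}w_iw_j=1-(1+Q)/h=2\rho^2-Q/h$. Since $\sum_iw_ix_i\in\mathcal H$, identity (7) with $v=y$ gives $\sum_{i,j} w_iw_jd_{ij}^2\le2\sum_i w_ir_i^2-2p^2$. Therefore

$$
\begin{aligned}
E&\ge\kappa h\Big(\frac{q^2-c^2}H-(A-c)\Big)-\frac{\kappa Q}{2H}\\
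&=\kappa h\,\frac{q^2-c^2}L\,J+\kappa h\,\frac{q^2-A^2}L-\frac{\kappa Q}{2H}.
\end{aligned}
$$

Apply $L<q+c$ and (iv) to the first term, and (iii) to the second. This gives

$$
E\ge hpJ+h(q-A)-\frac{\kappa Q}{2H}. \tag{10}
$$

**Step 4: the variance term.** Let $\theta=H/L\le1$, so that $\operatorname{avg}(1/\psi_i)=1/\theta$. By (i), $\psi_i\le2H$. The mean minimizes the average squared deviation, so

$$
Q\le\operatorname{avg}(\psi_i-\theta)^2\le2H\operatorname{avg}\frac{(\psi_i-\theta)^2}{\psi_i}=2H(1-\theta).
$$

Both $\kappa=q_0+c$ and $L$ are at most $q+c$. Hence $\kappa Q/(2H)\le q+c-H$. Combining this with (9), (10) and $m\ge1$, we get

$$
G(p)-\sum_iw_i\Delta_i\ge hpJ. \tag{11}
$$

**Step 5: the entropy term.** We have $|\ell_i-\ell_j|\le d_{ij}\le1$. By (i), $H\le\max_j\ell_j\le\ell_i+1\le3\ell_i$, so $\psi_i\le3$.

For $s\le2/3$ we have $-\log(1-s)\le s+s^2$. Indeed, $s+s^2+\log(1-s)$ has derivative $s(1-2s)/(1-s)$. It therefore decreases to the value $0$ at $s=0$, increases until $s=1/2$, and then decreases to $10/9-\log3>0$ at $s=2/3$.

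Taking $s=1-1/\psi_i$, we obtain

$$
\sum_iw_i\log(hw_i)=\operatorname{avg}(\psi_i\log\psi_i)\le\operatorname{avg}\Big(\psi_i-1+\frac{(\psi_i-1)^2}{\psi_i}\Big)=J.
$$

Together with (11), this proves the lemma. $\square$

### A.3 Worst-case bias of the Soft Medoid

*Proof of Theorem 1(a).* Let $T>0$ and $b=\operatorname{dist}(t_T,\mathcal H)>0$. Take $y$ from Lemma 2, so that $p=\operatorname{dist}(y,\mathcal H)\ge T/h$. Take $w$ from Lemma 1. Since $\sum_i w_i\log(hw_i)\ge0$ and $T\le hp$, Jensen's inequality gives

$$
\frac{Z(y)}h=\sum_iw_i\,e^{-\Delta_i/T-\log(hw_i)}\ge\exp\Big(-\frac1T\sum_iw_i\Delta_i-\sum_iw_i\log(hw_i)\Big)\ge e^{-G(p)/T}.
$$

Thus $b\le F(y)\le B(T)$.

For $T=0$, let $y$ be a Medoid at distance $p>0$ from $\mathcal H$. It is a perturbed point, so (6) gives $\Delta_i(y)\ge0$ for all $i$. Lemma 1 implies $G(p)\ge0$, that is, $p\le B(0)$. The distance to $\mathcal H$ is convex, so the same bound holds for $t_0$.

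*Proof of (b).* Fix a unit vector $v$ and let $k=\min\{d,h\}$. In $v^\perp$, take a regular simplex with $k$ vertices, side $\delta$ and center $0$. Its circumradius is $\delta\sqrt{(k-1)/(2k)}\le\rho\delta$. Distribute the clean points over its vertices, with at most $\lceil h/d\rceil$ at each. Put all perturbed points at $y=pv$.

With $\eta=(\lceil h/d\rceil-1)\delta$, we have $S(x_i)-S(y)=\Delta_i(y)\ge G(p)-\eta$. For $T>0$, it follows that

$$
\operatorname{dist}(t_T,\mathcal H)\ge\langle t_T,v\rangle=\frac{mp}{m+Z(y)}\ge e^{-\eta/T}\frac{mp}{m+he^{-G(p)/T}}.
$$

Choose $p$ to maximize the right side. If $d\ge h$, then $\eta=0$ and $\Delta_i(y)=G(p)$. In this case, for $0<p<B(0)$, all Medoids equal $y$. Letting $p\uparrow B(0)$ proves the claim for $T=0$, which is trivial when $\delta=0$.

*Proof of (c).* Put all perturbed points at $y$. Since $\sum_jr_j\le hr_i+D_i$, we have $\Delta_i(y)\ge(m-h)r_i\ge0$. So $y$ receives total weight at least $m/n$ for every $T\ge0$. Now let $\|y\|\to\infty$. $\square$

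*Proof of Corollary 1.* Both $t_T(X)$ and $\mathcal H$ lie in the convex hull of $X$, whose diameter is at most $\delta$. Theorem 1(a) gives the upper bound. For the lower bound, use Theorem 1(b) and choose the $m$ replaced points in $\mathcal H$, so that $t_T(X)\in\mathcal H$. By (a) and (c), breakdown first occurs when $m\ge h$, that is, at $m=\lfloor(n+1)/2\rfloor$.

For (5), let $\Lambda(x)=\max_{p\ge0}mp/(m+he^{(gp-x)/T})$. A number $b\ge0$ satisfies $b\ge\Lambda(x)$ exactly when

$$m(p-b)e^{(x-gp)/T}\le hb\quad\text{for all }p\ge0.$$

The left side is largest at $p=b+T/g$. The condition thus reads $\frac{gb}Te^{gb/T}\ge\frac mhe^{x/T-1}$, which shows that

$$\Lambda(x)=\frac TgW\Big(\frac mhe^{x/T-1}\Big).$$

Since $sW'(s)=W(s)/(1+W(s))$, we have $0\le\Lambda'\le1/g$. Finally,

$$(h-1)\delta-g\rho\delta-gp\le G(p)\le(h-1)\delta-gp.$$

Hence $\Lambda((h-1)\delta)-\rho\delta\le B(T)\le\Lambda((h-1)\delta)$, and $\rho<1/\sqrt2$. $\square$

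### A.4 The optimal temperature

*Proof of Theorem 2.* Let $p_0=B(0)>0$ and $f_T(p)=mp/(m+he^{-G(p)/T})$. Since $G(p_0)=0$, we have $f_T(p_0)=\frac mnp_0$ for every $T>0$.

The function $-G$ is convex, and $s\mapsto\log(m+he^s)$ is convex and increasing. Therefore $\log f_T$ is strictly concave on $(0,\infty)$. As $f_T$ tends to zero at both ends, it has a unique maximizer $p_T$. From $G'(p_0)=-g^2p_0/((h-1)\delta)$ we get

$$
(\log f_T)'(p_0)=\frac1{p_0}\Big(1-\frac{hg^2p_0^2}{n(h-1)\delta\,T}\Big)=\frac1{p_0}\Big(1-\frac{T^*}T\Big).
$$

So $p_T-p_0$ has the sign of $T-T^*$. Consequently $B(T^*)=\frac mnp_0$, and $B(T)>\frac mnp_0$ for every other $T$.

If $0<T_1<T_2\le T^*$, then $G(p_{T_2})\ge0$, so $B(T_2)\le f_{T_1}(p_{T_2})\le B(T_1)$. Also $B(T_2)\le p_{T_2}\le B(0)$. If $T^*\le T_1<T_2$, then $G(p_{T_1})\le0$, so $B(T_1)\le f_{T_2}(p_{T_1})\le B(T_2)$.

For the last claim, take the configuration from Theorem 1(b) with $p=p_0$. All $n$ distance sums are equal. Every score-based aggregation therefore returns the mean, which is at distance $\frac mnp_0$ from $\mathcal H$. $\square$

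### A.5 Bias of the Weighted Soft Medoid

*Proof of Theorem 3.* First let the weights be rational, with common denominator $N$. Repeat each $z_i$ exactly $Na_i$ times. The unweighted Soft Medoid of these points at temperature $NT$ equals $t_{a,T}$. Apply Theorem 1(a) with $h=(1-\epsilon)N$ and $m=\epsilon N$.

As $N\to\infty$ through common denominators, $G/N\to G_\infty$ uniformly in $p$. Changing the exponent in (3) by at most $\gamma$ changes the maximum by a factor of at most $e^\gamma$. The bounds therefore converge to $B_\infty(T)$.

Real weights follow by approximation. Indeed, $t_{a,T}$ is continuous in $a$. The bound $B_\infty(T)$ is continuous in $\epsilon\in(0,1/2)$, because the maximized function is jointly continuous and tends to zero as $p\to\infty$, locally uniformly in $\epsilon$.

For the lower bound, take a regular simplex with $d$ vertices and side $\delta$ in a hyperplane, and give each vertex weight $(1-\epsilon)/d$. Place weight $\epsilon$ at the point $y$ at height $p$ above its center. Then $S_a(x_i)-S_a(y)\ge G_\infty(p)-\delta/d$. Conclude as in Theorem 1(b).

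The positive zero of $G_\infty$ is $p_0=\delta\sqrt{1/2-\epsilon^2}/(1-2\epsilon)$. As in A.4, the maximized function is strictly log-concave and equals $\epsilon p_0$ at $p_0$ for every $T$. Its logarithmic derivative there is

$$\frac1{p_0}\Big(1-\frac{(1-2\epsilon)^2p_0^2}{\delta T}\Big)=\frac1{p_0}\Big(1-\frac{(1/2-\epsilon^2)\delta}T\Big).$$

This gives the optimal temperature and value. Finally, $\delta'=\delta/(1-2\epsilon^2)$ is also a bound on the clean diameter, and its optimal temperature is $\delta/2$. Applying the result with $\delta'$ proves the last claim. $\square$

### A.6 The Medoid and enclosing balls

*Proof of Proposition 1.* Center the ball at $0$. Since $C>1$, it suffices to consider a Medoid $y$ with $P=\|y\|>R$. This is a perturbed point, so $\Delta_i(y)\ge0$ for all $i$. For $y^*=(R/P)^2y$, expansion gives

$$
\|x_i-y^*\|^2-\frac{R^2}{P^2}r_i^2=\Big(1-\frac{R^2}{P^2}\Big)\big(\|x_i\|^2-R^2\big)\le0.
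$$

Let $A$ and $H$ now be the arithmetic and harmonic means of the $r_i$. Put $\theta=H/A\in(0,1]$ and $w_i=H/(hr_i)$. By (7) with $v=y^*$,

$$\sum_{i\ne j}w_iw_jd_{ij}^2\le2\frac{R^2}{P^2}AH.$$

Also $\sum_{i\ne j}w_i/w_j=h^2/\theta-h$. Using $\sum_iw_i\Delta_i\ge0$ and then Cauchy–Schwarz,

$$
A(h-m\theta)\le\sum_{i\ne j}w_id_{ij}=\sum_{i\ne j}\sqrt{w_iw_j}\,d_{ij}\sqrt{\frac{w_i}{w_j}}\le\frac RP\,A\sqrt{2h(h-\theta)}.
$$

The function $\sqrt{h-\theta}/(h-m\theta)$ increases on $(0,1]$, since its logarithmic derivative is $\frac m{h-m\theta}-\frac1{2(h-\theta)}>0$. Evaluating it at $\theta=1$ gives $P\le CR$.

For sharpness, let $d\ge h$, fix a unit vector $v$, and put $\sigma=R\sqrt{1-C^{-2}}$. Let the clean points form a regular simplex of circumradius $\sigma$, orthogonal to $v$ and centered at $(R/C)v$. They have norm $R$. Put all perturbed points at $y=CRv$. Then $r_i=C\sigma$ and $D_i=\sqrt{2h(h-1)}\,\sigma=gC\sigma$. Hence $\Delta_i(y)=0$, and $y$ is a Medoid. Moving $y$ slightly toward the simplex makes it the only Medoid, so the constant does not depend on tie-breaking.

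For the smallest enclosing ball, take the configuration of Theorem 1(b) with $\delta=R/\rho$ and $p=B(0)$. The smallest ball enclosing the clean points has center $0$ and radius $R$. The perturbed point is a Medoid of norm $B(0)=R\sqrt{C^2-1}$. $\square$
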